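# A short convergence proof for a Mann-type hybrid steepest-descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latif et al. (J. Inequal. Appl. 2015:282) proved two strong convergence theorems for a multi-step scheme that solves equilibrium, variational inequality and fixed point problems simultaneously in a Hilbert space. We give a short, self-contained proof of both theorems from one recursive inequality. We keep their standing assumptions on the operators and parameter ranges, and assume that a common solution exists. It then suffices that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and that the weights of the nonexpansive mappings satisfy $\limsup_n\beta_{n,i}<1$ and $\alpha_n/\beta_{n,i}\to0$. No condition on the increments of the parameters is needed, and their convergence criterion $\|y_n-Ty_n\|\to0$ holds automatically.

**Keywords:** hybrid steepest-descent method; mixed equilibrium problem; variational inequality; strict pseudocontraction; strong convergence

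## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the nearest point map onto $C$, and $\operatorname{Fix}(U)$ is the fixed point set of a mapping $U$. For $\eta>0$, an operator $A:C\to H$ is *$\eta$-inverse-strongly monotone* ($\eta$-ism) when
$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2,\qquad x,y\in C.$$
Such an operator is $1/\eta$-Lipschitz. For $\xi\in[0,1)$, a mapping $T:C\to C$ is a *$\xi$-strict pseudocontraction* when
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

Three problems are involved. The variational inequality for $A:C\to H$ has the solution set
$$\operatorname{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
The general mixed equilibrium problem for $\Theta,h:C\times C\to\mathbb R$ has the solution set
$$\operatorname{GMEP}(\Theta,h)=\{x\in C:\Theta(x,y)+h(x,y)\ge0\ \text{ for all }y\in C\}.$$
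The general system of variational inequalities for $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$ asks for $\bar x,\bar y\in C$ with
$$\langle\nu_1F_1\bar y+\bar x-\bar y,x-\bar x\rangle\ge0,\qquad\langle\nu_2F_2\bar x+\bar y-\bar x,x-\bar y\rangle\ge0,\qquad x\in C.$$
The first components of its solutions form the set (see [1])
$$\Xi=\operatorname{Fix}(G),\qquad G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$

Latif et al. [2] treat these problems together with fixed point constraints by scheme (3.1) below, which builds on the viscosity method [3] and the hybrid steepest-descent method [4]. Their main result, [2, Theorem 3.1], assumes six conditions (H1)–(H6) on the increments of the parameters. It states that the iterates converge strongly to a distinguished common solution exactly when $\|y_n-Ty_n\|\to0$. The proof first establishes $\|x_{n+1}-x_n\|\to0$ and then estimates the residuals one at a time. A second theorem covers vanishing weights under stronger increment conditions. We know of no other proof of these theorems.

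For related schemes, increment conditions are usually avoided through Maingé's subsequence technique [5] or a sequence lemma derived from it [6]. There are also general theorems for sequences of quasi-nonexpansive mappings [7, 8], and Aoyama [9] used results of this kind to shorten the proof of a Halpern-type theorem. Two recent preprints on other viscosity schemes are close in spirit to this note: [10] uses a joint descent estimate, and [11] allows resolvent parameters to vanish under a ratio condition.

Here we derive a single recursion
$$\|x_{n+1}-x^*\|^2\le(1-\varepsilon_n)\|x_n-x^*\|^2+\varepsilon_n\rho_n,$$
in which the squared residuals, divided by $\alpha_n$, stay inside $\rho_n$ with a negative sign. Completing a square bounds $\rho_n$ above, so the iterates are bounded. A weak cluster point argument gives $\limsup\rho_n\le0$, so they converge. The proof needs no estimate of $x_{n+1}-x_n$, no Maingé-type lemma or case distinction, and no theory of resolvents or maximal monotone operators. It covers vanishing weights with no extra step.

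Recursions of this form are those of Xu's lemma [12]. Placing a residual divided by $\alpha_n$ in the error term is also a known device, which we recall from work on split fixed point problems such as [13]. Our contribution is to arrange the whole of scheme (3.1) into one such inequality.

## 2 Preliminaries

Weak convergence is written $\rightharpoonup$. For $x\in H$ and $z\in C$,
$$z=P_Cx\iff\langle x-z,y-z\rangle\le0\ \text{ for all }y\in C.\tag{2.1}$$
In particular, $\operatorname{VI}(C,A)=\operatorname{Fix}(P_C(I-\lambda A))$ for every $\lambda>0$. For weights $\omega_i\ge0$ with sum $1$,
$$\Big\|\sum_i\omega_iv_i\Big\|^2=\sum_i\omega_i\|v_i\|^2-\sum_{i<j}\omega_i\omega_j\|v_i-v_j\|^2.\tag{2.2}$$

**Definition 2.1** Let $c>-1$. We call a mapping $U$ *$c$-firm* if, for all $x,y$ in its domain,
$$\|Ux-Uy\|^2\le\|x-y\|^2-c\|(I-U)x-(I-U)y\|^2.$$

Expanding the square shows that this holds exactly when $I-U$ is $\frac{1+c}2$-ism. Nonexpansive mappings are $0$-firm, $\xi$-strict pseudocontractions are $(-\xi)$-firm, and $P_C$ is $1$-firm by (2.1). Moreover,
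$$A\text{ is }\eta\text{-ism and }\lambda>0\quad\Longrightarrow\quad I-\lambda A\text{ is }(2\eta/\lambda-1)\text{-firm}.\tag{2.3}$$

The two lemmas below are standard, and we include their proofs. The first contains Browder's demiclosedness principle (see [14]). The second is Minty's argument as used for equilibrium problems (see [15]).

**Lemma 2.1**

(i) *For $c>0$, a composition of two $c$-firm mappings is $c/2$-firm.*

(ii) *Let $U:C\to H$ be $c$-firm for some $c>-1$. Then $\operatorname{Fix}(U)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup q$ and $v_n-Uv_n\to0$, then $Uq=q$.*

*Proof* (i) Apply the two defining inequalities in succession. Then use $I-UV=(I-V)+(I-U)V$ and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

(ii) Put $B=I-U$. A point $q\in C$ is fixed by $U$ if and only if $(1+c)\|Bx\|^2\le2\langle Bx,x-q\rangle$ for all $x\in C$; for sufficiency, take $x=q$. Each of these inequalities defines a closed convex set of points $q$. For the last assertion, $q\in C$ and
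$$(1+c)\|Bv_n-Bq\|^2\le2\langle Bv_n-Bq,v_n-q\rangle\to0,$$
so $Bq=\lim Bv_n=0$. ∎

We impose the same conditions on the bifunctions as [2]:

**(B)** Both $\Theta$ and $h$ vanish on the diagonal, are convex in the second variable, and are monotone, that is, $\Theta(x,y)+\Theta(y,x)\le0$ and likewise for $h$. For all $x,y,z\in C$, the function $\Theta(x,\cdot)$ is lower semicontinuous, $h(\cdot,y)$ is weakly upper semicontinuous, and $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$.

Write $\Phi=\Theta+h$.

**Lemma 2.2** *Under* (B), *the set $\operatorname{GMEP}(\Theta,h)$ is closed and convex. It contains $q$ whenever $u_n\in C$, $u_n\rightharpoonup q$ and $\liminf_n\Phi(u_n,y)\ge0$ for every $y\in C$.*

*Proof* The set $Q=\{q\in C:\Phi(y,q)\le0\text{ for all }y\in C\}$ is convex, and it contains $\operatorname{GMEP}(\Theta,h)$ by monotonicity. Conversely, let $q\in Q$, $y\in C$ and $y_t=ty+(1-t)q$ with $0<t<1$. Then
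$$0=\Phi(y_t,y_t)\le t\Phi(y_t,y)+(1-t)\Phi(y_t,q)\le t\Phi(y_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ gives $\Phi(q,y)\ge0$. Hence $Q=\operatorname{GMEP}(\Theta,h)$.

For $\{u_n\}$ as in the statement, $\Phi(u_n,y)\le h(u_n,y)-\Theta(y,u_n)$. The right side is weakly upper semicontinuous in $u_n$, so
$$0\le h(q,y)-\Theta(y,q)\le-\Phi(y,q),\qquad y\in C.$$
Thus $q\in Q$. Closedness is a special case. ∎

## 3 Main results

Starting from $x_0\in H$, the scheme of [2] chooses $u_n\in C$ and computes, for $n\ge0$,
$$
\begin{cases}
\Phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0&\text{for all }y\in C,\\[2pt]
y_{n,0}=u_n,\quad y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},&i=1,\dots,N,\\[2pt]
y_n=P_C\big[\alpha_n\gamma f(y_{n,N})+(I-\alpha_n\mu F)Gy_{n,N}\big],\\[2pt]
y_n^0=y_n,\quad y_n^k=P_C(I-\lambda_{k,n}A_k)y_n^{k-1},&k=1,\dots,M,\\[2pt]
x_{n+1}=\beta_nx_n+\gamma_ny_n^M+\delta_nTy_n^M.
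\end{cases}\tag{3.1}
$$
The point $y_n^k$ is denoted by $\Lambda_n^ky_n$ in [2]. The *standing assumptions*, all taken from that paper, are (B) and the following:

- The mappings $S_i:C\to C$ are nonexpansive, and $T:C\to C$ is a $\xi$-strict pseudocontraction.
- Each $A_k:C\to H$ is $\eta_k$-ism, and $\lambda_{k,n}\in[a_k,b_k]\subset(0,2\eta_k)$.
- Each $F_j:C\to H$ is $\zeta_j$-ism, and $0<\nu_j<2\zeta_j$.
- The operator $F:C\to H$ is $\kappa$-Lipschitz with $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$, where $\kappa,\eta>0$ and $0<\mu<2\eta/\kappa^2$.
- The mapping $f:C\to C$ is $l$-Lipschitz, and $0\le\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- The numbers $\alpha_n,\beta_n,\beta_{n,i}$ lie in $(0,1)$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.
- The numbers $\gamma_n,\delta_n\ge0$ satisfy $\beta_n+\gamma_n+\delta_n=1$, $(\gamma_n+\delta_n)\xi\le\gamma_n$ and $\liminf\delta_n>0$.
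- The numbers $r_n$ are positive, and $\liminf r_n>0$.

In [2], a further coercivity condition from [16] guarantees that $u_n$ exists. We do not use it, since our argument applies to any sequences satisfying (3.1).

In addition to the standing assumptions, Propositions 3.1 and 3.2 assume that
$$\Omega:=\operatorname{Fix}(T)\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i)\cap\bigcap_{k=1}^M\operatorname{VI}(C,A_k)\cap\operatorname{GMEP}(\Theta,h)\cap\Xi$$
is nonempty and that

**(H0)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

**(W)** $\limsup_n\beta_{n,i}<1$ and $\alpha_n/\beta_{n,i}\to0$ for $i=1,\dots,N$.

We first fix a constant. By (2.3), Lemma 2.1(i) and the parameter bounds, there is $c\in(0,1)$ such that $G$ and all the mappings $P_C(I-\lambda_{k,n}A_k)$ are $c$-firm, and
$$c\le\beta_n,\qquad c\le1-\alpha_n,\qquad c\le\prod_{i=1}^N(1-\beta_{n,i})^2\qquad\text{for all }n.\tag{3.2}$$

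Next we identify the limit. The set $\Omega$ is closed and convex by Lemmas 2.1(ii) and 2.2. Expanding the square shows that $I-\mu F$ is $(1-\tau)$-Lipschitz. So, with $\sigma=\tau-\gamma l\in(0,1]$, the mapping $P_\Omega(I-\mu F+\gamma f)$ is a $(1-\sigma)$-contraction of $C$. By (2.1), its fixed point $x^*$ is the unique point of $\Omega$ with
$$\langle(\gamma f-\mu F)x^*,x-x^*\rangle\le0\quad\text{for all }x\in\Omega.\tag{3.3}$$

Finally, put
$$p=x^*,\qquad g=\frac{(\gamma f-\mu F)p}{\sigma},\qquad z_n=Gy_{n,N},\qquad w_n=y_n^M-\frac{\delta_n}{1-\beta_n}(I-T)y_n^M,$$
so that $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$. The residuals before and after the steepest-descent step are collected in
$$
\begin{aligned}
D_n&=\|x_n-u_n\|^2+\sum_{i=1}^N\beta_{n,i}\|u_n-S_iu_n\|^2+\|y_{n,N}-z_n\|^2,\\
E_n&=\sum_{k=1}^M\|y_n^{k-1}-y_n^k\|^2+\|x_n-w_n\|^2.
\end{aligned}
$$

**Proposition 3.1** *Let $\varepsilon_n=\sigma\alpha_n(1-\beta_n)\in(0,1)$ and*
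$$\rho_n=2\langle g,y_n-p\rangle-\|y_n-p\|^2-c^2\,\frac{D_n+E_n}{\alpha_n}.$$
*Then, for all $n\ge0$,*
$$\|x_{n+1}-p\|^2\le(1-\varepsilon_n)\|x_n-p\|^2+\varepsilon_n\rho_n.\tag{3.4}$$

*Proof* We follow one pass through (3.1).

*From $x_n$ to $z_n$.* Since $\Phi(u_n,p)\le-\Phi(p,u_n)\le0$, the first line of (3.1) with $y=p$ gives $\langle p-u_n,u_n-x_n\rangle\ge0$. Equivalently,
$$\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2.$$
The second line makes $y_{n,N}$ a convex combination of $u_n,S_1u_n,\dots,S_Nu_n$, with weights
$$\omega_0=\prod_j(1-\beta_{n,j}),\qquad\omega_i=\beta_{n,i}\prod_{j>i}(1-\beta_{n,j}).$$
By (3.2), $\omega_0\omega_i\ge\omega_0^2\beta_{n,i}\ge c\beta_{n,i}$. As $\|S_iu_n-p\|\le\|u_n-p\|$, identity (2.2) gives
$$\|y_{n,N}-p\|^2\le\|u_n-p\|^2-c\sum_i\beta_{n,i}\|u_n-S_iu_n\|^2.$$
Since $G$ is $c$-firm and fixes $p$, we conclude that
$$\|y_{n,N}-p\|\le\|u_n-p\|\le\|x_n-p\|,\qquad\|z_n-p\|^2\le\|x_n-p\|^2-cD_n.\tag{3.5}$$

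*From $z_n$ to $y_n$.* Let $v_n$ be the point projected in the third line of (3.1). Then
$$v_n-p=\alpha_n\gamma\big(f(y_{n,N})-f(p)\big)+\big[(I-\alpha_n\mu F)z_n-(I-\alpha_n\mu F)p\big]+\sigma\alpha_ng.$$
The mapping $I-\alpha_n\mu F=(1-\alpha_n)I+\alpha_n(I-\mu F)$ is $(1-\alpha_n\tau)$-Lipschitz. Hence (2.1) and (3.5) give
$$
\begin{aligned}
\|y_n-p\|^2&\le\langle v_n-p,y_n-p\rangle\\
&\le\big[\alpha_n\gamma l\|x_n-p\|+(1-\alpha_n\tau)\|z_n-p\|\big]\|y_n-p\|+\sigma\alpha_n\langle g,y_n-p\rangle.
\end{aligned}
$$
Multiply by $2$ and apply $2st\le s^2+t^2$ to both products of norms. The two coefficients in the bracket add up to $1-\sigma\alpha_n$, and $1-\alpha_n\tau\ge c$. So (3.5) yields
$$(1+\sigma\alpha_n)\|y_n-p\|^2\le(1-\sigma\alpha_n)\|x_n-p\|^2-c^2D_n+2\sigma\alpha_n\langle g,y_n-p\rangle.\tag{3.6}$$

*From $y_n$ to $x_{n+1}$.* The condition $(\gamma_n+\delta_n)\xi\le\gamma_n$ says that $\delta_n/(1-\beta_n)\le1-\xi$. Since $I-T$ is $\frac{1-\xi}2$-ism, (2.3) shows that $I-\frac{\delta_n}{1-\beta_n}(I-T)$ is nonexpansive. This mapping fixes $p$, as do the $c$-firm mappings $P_C(I-\lambda_{k,n}A_k)$. Thus
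$$\|w_n-p\|^2\le\|y_n^M-p\|^2\le\|y_n-p\|^2-c\sum_k\|y_n^{k-1}-y_n^k\|^2.$$
By (2.2) and $\beta_n\ge c$,
$$
\begin{aligned}
\|x_{n+1}-p\|^2&=\beta_n\|x_n-p\|^2+(1-\beta_n)\big(\|w_n-p\|^2-\beta_n\|x_n-w_n\|^2\big)\\
&\le\beta_n\|x_n-p\|^2+(1-\beta_n)\big(\|y_n-p\|^2-cE_n\big).
\end{aligned}
$$
Because $c,\sigma\le1$, inequality (3.6) bounds the last parenthesis by $(1-\sigma\alpha_n)\|x_n-p\|^2+\sigma\alpha_n\rho_n$. This proves (3.4). ∎

**Proposition 3.2** *We have $y_n-z_n\to0$ and $\limsup_n\rho_n\le0$.*

*Proof* Completing the square gives
$$\rho_n\le\|g\|^2-c^2(D_n+E_n)/\alpha_n.\tag{3.7}$$
In particular $\rho_n\le\|g\|^2$, so (3.4) implies $\|x_n-p\|\le\max\{\|x_0-p\|,\|g\|\}$. By (3.5), the sequences $\{y_{n,N}\}$ and $\{z_n\}$ are bounded. Since $z_n\in C$,
$$\|y_n-z_n\|\le\alpha_n\|\gamma f(y_{n,N})-\mu Fz_n\|\to0.$$

Suppose that $\rho_n\ge\theta$ for some $\theta>0$ and infinitely many $n$. Choose a subsequence of these indices along which $y_n\rightharpoonup q$ and $\lambda_{k,n}\to\lambda_k\in[a_k,b_k]$ for each $k$. All limits below are taken along this subsequence.

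By (3.7), $D_n+E_n\le\alpha_n\|g\|^2/c^2$. In view of (H0) and (W), every norm occurring in $D_n$ or $E_n$ tends to zero. Also $\|y_{n,N}-u_n\|\le\max_i\|S_iu_n-u_n\|\to0$. Thus neighbouring terms of the list
$$w_n,\quad x_n,\quad u_n,\quad y_{n,N},\quad z_n,\quad y_n=y_n^0,\quad y_n^1,\quad\dots,\quad y_n^M$$
differ by null sequences, and all of them converge weakly to $q$. Moreover,
$$
\begin{gathered}
u_n-S_iu_n\to0,\qquad y_{n,N}-Gy_{n,N}\to0,\qquad\delta_n\|y_n^M-Ty_n^M\|\le\|y_n^M-w_n\|\to0,\\
\|y_n^{k-1}-P_C(I-\lambda_kA_k)y_n^{k-1}\|\le\|y_n^{k-1}-y_n^k\|+|\lambda_{k,n}-\lambda_k|\,\|A_ky_n^{k-1}\|\to0,\\
\Phi(u_n,y)\ge-\|y-u_n\|\,\|u_n-x_n\|/r_n\to0\qquad(y\in C).
\end{gathered}
$$
Since $\liminf\delta_n>0$, Lemmas 2.1(ii) and 2.2 show that $q\in\Omega$. But then (3.3) gives
$$\theta\le\rho_n\le2\langle g,y_n-p\rangle\to2\langle g,q-p\rangle\le0,$$
a contradiction. ∎

**Theorem 3.1** *Let the standing assumptions,* (H0) *and* (W) *hold, and let $\Omega\ne\emptyset$. Then any sequences $\{x_n\}$, $\{y_n\}$, $\{u_n\}$ satisfying* (3.1) *converge strongly to the point $x^*=P_\Omega(I-(\mu F-\gamma f))x^*$, the unique solution of* (3.3) *in $\Omega$. In addition, $\|y_n-Ty_n\|\to0$.*

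*Proof* Put $s_n=\|x_n-p\|^2$ and let $\theta>0$. By Proposition 3.2, there is $m$ such that $\rho_n\le\theta$ for $n\ge m$. For these $n$, (3.4) gives
$$s_{n+1}-\theta\le(1-\varepsilon_n)(s_n-\theta)\le\dots\le(s_m-\theta)\prod_{j=m}^n(1-\varepsilon_j).$$
The product tends to zero, because $\sum\varepsilon_n=\infty$ by (H0) and $\limsup\beta_n<1$. Hence $\limsup s_n\le\theta$ for every $\theta>0$, that is, $x_n\to p$.

Now (3.5) gives $u_n\to p$ and $z_n\to p$, and Proposition 3.2 gives $y_n\to p$. Finally, $I-T$ is Lipschitz and vanishes at $p$, so $y_n-Ty_n\to0$. ∎

**Corollary 3.1** *Let the standing assumptions and* (H0) *hold, and let $\Omega\neq\emptyset$. The conclusions of Theorem 3.1 hold in each of the following cases.*

(a) *For every $i$, $0<\liminf_n\beta_{n,i}\le\limsup_n\beta_{n,i}<1$.*

(b) *Each $\{\beta_{n,i}\}_n$ has a limit $\bar\beta_i\in[0,1)$, and some $\bar\beta_i$ is zero. For the largest index $k_0$ with $\bar\beta_{k_0}=0$, one has $\alpha_n/\beta_{n,k_0}\to0$, and $\beta_{n,k_0}/\beta_{n,i}\to0$ whenever $i<k_0$ and $\bar\beta_i=0$.*

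*Proof* We check that $\alpha_n/\beta_{n,i}\to0$ for each $i$. This is clear if $\liminf_n\beta_{n,i}>0$, and it is assumed for $i=k_0$. For the remaining indices, write $\alpha_n/\beta_{n,i}=(\alpha_n/\beta_{n,k_0})(\beta_{n,k_0}/\beta_{n,i})$. ∎

**Remark 3.1** Theorem 3.1 of [2] is stated in case (a) with the additional conditions (H1)–(H6). Theorem 3.2 of [2] is stated in case (b) with the additional conditions (H7) and (H8). Each asserts that strong convergence of $\{x_n\}$, $\{y_n\}$, $\{u_n\}$ to $x^*$ is equivalent to $\|y_n-Ty_n\|\to0$. Corollary 3.1 proves both sides of this equivalence without (H1)–(H8), so it contains both theorems.

**Remark 3.2** Let $x_0\in C$. The proof also covers the variant in [2, Remark 3.5], where $f(x_n)$ replaces $f(y_{n,N})$. The only fact used about the argument of $f$ is that it is a point of $C$ within distance $\|x_n-p\|$ of $p$.

**Remark 3.3** In (W), the requirement $\alpha_n/\beta_{n,i}\to0$ cannot be relaxed to boundedness. Take $H=C=\mathbb R$, $M=N=1$, $\Theta=h=0$, $A_1=F_1=F_2=S_1=0$, $T=F=I$, $f\equiv1$ and $\gamma=\mu=1$, with $\xi=l=0$ and $\kappa=\eta=1$. Let $\beta_n=\delta_n=\frac12$, $\gamma_n=0$ and $\alpha_n=\beta_{n,1}=\frac1{n+2}$. Then $\Omega=\{0\}$, while
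$$y_n=\alpha_n+(1-\alpha_n)^2x_n,\qquad x_{n+1}=\tfrac12(x_n+y_n).$$
If $x_n\ge\frac12$, then $y_n\ge\frac12(1+\alpha_n^2)$ and hence $x_{n+1}\ge\frac12$. So the iterates starting at $x_0=1$ stay away from $\Omega$.
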